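# A NEWTON HOMOTOPY THAT SOLVES THE SMOOTHED MULTIVARIATE EIGENVALUE PROBLEM IN POLYNOMIAL TIME WITH HIGH PROBABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian Newton method for the multivariate eigenvalue problem (MEP) converges quadratically near a nondegenerate solution. We show how to reach such a neighborhood at polynomial cost, for any number of blocks, when the $n\times n$ input matrix $A$ is random. We assume that $\|A\|_2\le L$ with probability at least $1-\eta/4$. We also assume that a shift by $E$ changes the law of $A$ by at most $\phi\|E\|_F$ in total variation, for all symmetric $E$ supported on a block pattern that meets every block row. A randomized homotopy then finds a certified starting point with probability at least $1-\eta$, in a number of real-number operations polynomial in $n$, $\phi L$, and $1/\eta$. From this point, $O(\log\log(1/\epsilon))$ Newton steps approximate a real solution of the MEP for $A$ itself to accuracy $\epsilon$. That solution is a nondegenerate local maximizer of the correlation. The assumptions hold for Gaussian perturbations of an arbitrary matrix, and for sample correlation matrices of at least $n+2$ nondegenerate Gaussian observations. The argument also applies to randomly perturbed symmetric tensors of fixed order, and to locally maximal cuts in any graph whose independent weights have bounded unimodal densities on $[-1,1]$.

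**Key words.** multivariate eigenvalue problem, canonical correlation, Riemannian Newton method, homotopy, smoothed analysis, global convergence

**AMS subject classifications.** 62H20, 65H20, 65K05, 65Y20

## 1. Introduction

Let a symmetric matrix $A=[A_{ij}]\in\mathbb R^{n\times n}$ and a vector $x=[x_1^\top,\dots,x_m^\top]^\top$ be partitioned into blocks of sizes $n_1,\dots,n_m$. The multivariate eigenvalue problem (MEP) asks for a real vector $x$ and a real matrix $\Lambda=\operatorname{diag}\{\lambda_1I_{n_1},\dots,\lambda_mI_{n_m}\}$ with

$$Ax=\Lambda x,\qquad \|x_1\|=\dots=\|x_m\|=1. \tag{1.1}$$

Its solutions are the stationary points of the maximal correlation problem (MCP),

$$\text{maximize } r(x)=x^\top Ax\quad\text{on}\quad \mathcal M=S^{n_1-1}\times\dots\times S^{n_m-1}, \tag{1.2}$$

which extends canonical correlation analysis to $m$ sets of variables.

The classical algorithms for (1.1) are the power-type iteration of Horst [16] and its Gauss–Seidel variant [10, 24]. Zhang [23] generalized the Rayleigh quotient iteration to the MEP as a Riemannian Newton method, and proved quadratic convergence near any solution with a nonsingular Hessian. For $m>1$ neither the residual nor the objective is monotone along this iteration, and global convergence was left open. An inexact version nevertheless succeeded on almost all of the random problems in [23, Example 2]. This raises the question whether a typical MEP can be solved as the symmetric eigenvalue problem is, by polynomial work followed by fast local convergence.

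The available theory does not answer this question.

- Trust-region safeguards give global convergence [1], but the general complexity bounds are polynomial in $1/\epsilon$ [7]. They do not say when the quadratic phase begins.
- Algebraic methods have a cost polynomial in $\log(1/\epsilon)$, but with an exponent that grows with $m$ [3, 6].
- The homotopies developed for Smale's seventeenth problem have polynomial average and smoothed cost [5, 8], but they find complex zeros. The real algorithm of [19] concerns underdetermined random systems.

In the worst case, several related stationarity problems are complete for the classes CLS or PLS at high accuracy [14, 15, 18]. It is therefore natural to use smoothed analysis [22], in which an arbitrary input is subject to a small random perturbation.

In this paper we answer the question in that setting, for every partition. Suppose that the law of $A$ is $\phi$-smooth along a covering block pattern (Definition 2.3), and that $\|A\|_2\le L$ with probability at least $1-\eta/4$. Put $\kappa=\max\{1,\phi L\}$. We prove that

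$$O\big(\kappa^3m^5n^{15/2}\eta^{-7}+n^3\log\log(1/\epsilon)\big) \tag{1.3}$$

real-number operations suffice, with probability at least $1-\eta$, to come within $\epsilon$ of a nondegenerate local maximizer of (1.2). For a Gaussian perturbation of entry size $\sigma$ of any matrix of norm at most one, $\kappa=O(1/\sigma+\sqrt{n+\log(1/\eta)})$. To our knowledge, no bound polynomial in $m$, $n$, and $\log(1/\epsilon)$ was known for general partitions, even for a centered Gaussian matrix. The maximizer need not be global: global maximization contains the maximum cut problem, obtained by taking all $n_i=1$.

The difficulty is that an MEP can have exponentially many solutions. A union bound therefore cannot exclude nearly singular ones, and an ascent method might be drawn to exactly those. Isolation arguments [4, 21] show that the *global* optimum of a randomly perturbed problem is well separated, but they do not apply to a local optimum chosen by an algorithm that has seen the perturbation.

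We obtain separation dynamically. The matrix moves along a random path that ends at $A$. At each node one trial step is computed, and the matrix at the *next* node decides whether to accept it. At a point that fails a test for quadratic convergence, this choice gains a definite amount of objective value on average. The total gain is limited, so such points are visited rarely. The accounting is related to bounds on the number of leader changes among random walks, as used in online learning [12]. Here the competitors are generated adaptively, and the walk is arranged to end at a given input.

Section 2 collects geometric estimates and defines the input model. Section 3 presents the method and proves its local and global convergence. Section 4 verifies the assumptions for two classes of matrices. Section 5 treats tensors and discrete local search, and section 6 concludes.

## 2. Preliminaries

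We count exact real arithmetic operations, square roots, comparisons, and draws of Gaussian or uniform random numbers. Unmarked norms are Euclidean. Spaces of matrices and tensors carry the Frobenius inner product.

Following [23], for $x\in\mathcal M$ put

$$\lambda_i(x)=x_i^\top(Ax)_i,\qquad \Lambda(x)=\operatorname{diag}\{\lambda_i(x)I_{n_i}\},\qquad P_x=\operatorname{diag}\{I_{n_i}-x_ix_i^\top\}.$$

The matrix $P_x$ projects onto the tangent space $T_x\mathcal M$. One half of the Riemannian gradient and Hessian of $r$ are

$$\delta x=(A-\Lambda(x))x=P_xAx,\qquad H_x=P_x(A-\Lambda(x))P_x.$$

For $v\in T_x\mathcal M$, let $\Pi_x(v)$ be the point with blocks $(x_i+v_i)/\|x_i+v_i\|$. The Riemannian Newton iteration [23, Algorithm 3] is

$$H_xN=-\delta x,\quad N\in T_x\mathcal M,\qquad x_+=\Pi_x(N). \tag{2.1}$$

It is unchanged when $A$ is multiplied by a positive number. We measure nondegeneracy by

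$$\gamma(x)=-\lambda_{\max}\big(H_x-(I-P_x)\big),$$

which is the smaller of $1$ and the least eigenvalue of $-H_x$ on $T_x\mathcal M$. A solution of (1.1) with $\gamma(x)>0$ is a nondegenerate local maximizer.

The constants in the next lemma leave some room, which is used in section 5.

**Lemma 2.1.** *Let $\sqrt m\,\|A\|_2\le1$, $x\in\mathcal M$, $v\in T_x\mathcal M$, and $y=\Pi_x(v)$. Then*

$$\|y-x\|\le\|v\|,\qquad \|y-x-v\|\le\tfrac12\|v\|^2, \tag{2.2}$$

*and the following hold.*

(i) $|r(y)-r(x)-2\,\delta x^\top v-v^\top H_xv|\le4\|v\|^3$.

(ii) *If $H_xv=-\delta x$, then $\|\delta y\|\le4\|v\|^2$.*

(iii) $|\gamma(x)-\gamma(z)|\le9\|x-z\|$ *for every $z\in\mathcal M$.*

*Proof.* Write $\Lambda=\Lambda(x)$. The normalization gives $\|Ax\|\le1$, hence $\|\delta x\|\le1$ and $\|A-\Lambda\|_2\le2$. For $z\in\mathcal M$ we also have

$$\|P_x-P_z\|_2\le\|x-z\|,\qquad \|\Lambda(x)-\Lambda(z)\|_2\le2\|x-z\|. \tag{2.3}$$

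Put $e=y-x-v$ and $\rho_i=(1+\|v_i\|^2)^{1/2}$. Then $e_i=(\rho_i^{-1}-1)(x_i+v_i)$, and

$$1-\rho_i^{-1}\le\rho_i-1\le\tfrac12\|v_i\|^2.$$

Since $\|e_i\|=\rho_i-1$ and $\|y_i-x_i\|^2=2(1-\rho_i^{-1})$, we obtain (2.2).

(i) Because $y^\top\Lambda y=x^\top\Lambda x$,

$$r(y)-r(x)=2\,\delta x^\top(y-x)+(y-x)^\top(A-\Lambda)(y-x). \tag{2.4}$$

The error in (i) is therefore $2\,\delta x^\top e+e^\top(A-\Lambda)(y-x+v)$. As $\delta x$ is tangent, the first term equals $2\sum_i(\rho_i^{-1}-1)(\delta x)_i^\top v_i$, which has modulus at most $\|v\|^3$. The second has modulus at most $2\|v\|^3$.

(ii) We have $\delta y=P_y(A-\Lambda)y$, because $P_y\Lambda y=0$. The Newton equation gives

$$(A-\Lambda)y=(I-P_x)(A-\Lambda)v+(A-\Lambda)e. \tag{2.5}$$

Since $\|P_y(I-P_x)\|_2\le\|P_y-P_x\|_2\le\|v\|$, it follows that $\|\delta y\|\le3\|v\|^2$.

(iii) Write $H_x-(I-P_x)=P_x(A-\Lambda(x)+I)P_x-I$. The middle factor has norm at most $3$. By (2.3), this matrix is a Lipschitz function of $x$ with constant $3+3+2=8$, and so is its largest eigenvalue. ∎

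We next specify which entries of $A$ have to be random. A *covering pattern* is a set of unordered pairs $\{i,j\}$, with $i=j$ allowed, in which each of the indices $1,\dots,m$ occurs. Let $\mathcal E$ be the space of symmetric matrices whose blocks vanish outside the pattern, and let $Q$ be the orthogonal projector onto $\mathcal E$. Examples are all blocks, the diagonal blocks alone, and, for $m\ge2$, the off-diagonal blocks alone.

**Lemma 2.2.** *For a covering pattern and $y=\Pi_x(v)$, one has $\|Q(yy^\top-xx^\top)\|_F\ge\|y-x\|$.*

*Proof.* Let $c_i=x_i^\top y_i\in(0,1]$, so that $\|y_i-x_i\|^2=2(1-c_i)$. A pair with $i\ne j$ contributes $4(1-c_ic_j)\ge2(1-c_i)+2(1-c_j)$ to the square of the left side. A pair with $i=j$ contributes $2(1-c_i^2)\ge2(1-c_i)$. Every index occurs in some pair. ∎

**Definition 2.3.** A random element $w$ of a Euclidean space is *$\phi$-smooth along a subspace $\mathcal E$* if

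$$|\Pr(w+E\in\mathcal B)-\Pr(w\in\mathcal B)|\le\phi\|E\|$$

for every $E\in\mathcal E$ and every Borel set $\mathcal B$.

No independence between entries is required, and the component of $w$ orthogonal to $\mathcal E$ may be deterministic.

Finally, a standard Gaussian element $G$ of any subspace of the symmetric $n\times n$ matrices satisfies

$$\mathbb E\,\lambda_{\max}(G)\le\sqrt{2n}. \tag{2.6}$$

For the whole space this is the usual bound for the Gaussian orthogonal ensemble [11]. For a subspace it follows by adding an independent standard Gaussian element of the orthogonal complement and applying Jensen's inequality.

## 3. A stochastic Newton homotopy for the MEP

### 3.1. The iteration

The method is given a covering pattern and numbers $\phi,L>0$ and $0<\eta<1$. With $\kappa=\max\{1,\phi L\}$, set

$$\omega=2m\sqrt n,\qquad s=\frac{\eta}{4\kappa n\sqrt m}, \tag{3.1}$$

$$\mu=\frac{\eta s}{2^{10}\omega},\qquad t=\frac{\mu}{64},\qquad \Delta=4\mu t,\qquad J=\Big\lceil\frac{2^{20}\sqrt m}{\eta\mu^3}\Big\rceil. \tag{3.2}$$

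Here $s$ is the amplitude of the random path, $\Delta$ its step size, and $J$ a bound on its length. The numbers $\mu$ and $t$ are a curvature threshold and a step radius. Note that $\Delta<\mu<s<1$.

> **Algorithm 1:** The trial point $Y(B,x)$ for a symmetric matrix $B$ and $x\in\mathcal M$.
>
> 1. Form $\delta x$ and $H_x$ for the matrix $B$.
> 2. If $\gamma(x)>\mu$, compute the Newton direction $N$ from (2.1). Set $v=N$ if $\|N\|\le t$, and $v=tN/\|N\|$ otherwise.
> 3. If $\gamma(x)\le\mu$, find a unit vector $u\in T_x\mathcal M$ with $u^\top H_xu\ge-\mu$ and $\delta x^\top u\ge0$. Set $v=tu$.
> 4. Return $\Pi_x(v)$.

No eigenvalue computation is needed. A Cholesky factorization of $-H_x-\mu I$ on $T_x\mathcal M$ succeeds exactly when $\gamma(x)>\mu$. Otherwise its first nonpositive pivot yields $u$ up to sign. Algorithm 1 thus costs $O(n^3)$ operations.

We call $x$ *certified* for $B$ if $\gamma(x)>\mu$ and $\|N\|\le t$.

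The path is a discrete Ornstein–Uhlenbeck process. With independent standard Gaussian elements $G_0,G_1,\dots$ of $\mathcal E$, let

$$E_0=sG_0,\qquad E_{j+1}=\theta E_j+\Delta G_{j+1},\qquad \theta=\sqrt{1-\Delta^2/s^2}. \tag{3.3}$$

Every $E_j$ has the same law as $sG_0$.

> **Algorithm 2:** Stochastic Newton homotopy for the MEP.
>
> 1. If $\|A\|_2>L$, report failure. Otherwise set $\hat A=A/(L\sqrt m)$.
> 2. Draw $K$ uniformly from $\{0,\dots,J-1\}$, generate $E_0,\dots,E_K$ by (3.3), and set $B_j=\hat A+E_j-E_K$.
> 3. Start from a fixed $z^{(0)}\in\mathcal M$ that does not depend on $A$. For $j=0,\dots,K-1$, compute $y=Y(B_j,z^{(j)})$. Set $z^{(j+1)}=y$ if $y^\top B_{j+1}y>(z^{(j)})^\top B_{j+1}z^{(j)}$, and $z^{(j+1)}=z^{(j)}$ otherwise.
> 4. If $z^{(K)}$ is certified for $\hat A$, return $x^{(0)}=z^{(K)}$. Otherwise report failure.

The test in step 1 is a semidefiniteness test for $L^2I-A^2$ and costs $O(n^3)$ operations. Since $B_K=\hat A$, none of the added noise remains in the problem that is finally solved.

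### 3.2. Local convergence

The following Kantorovich-type statement is a quantitative form of [23, Theorem 3.3] for local maximizers. Its hypothesis can be checked at the starting point.

**Theorem 3.1.** *Let $\sqrt m\,\|A\|_2\le1$ and let $x^{(0)}$ be certified for $A$. Then the iteration (2.1) is well defined and does not decrease $r$. It converges to a solution $x^*$ of (1.1) with*

$$\gamma(x^*)\ge\frac\mu2,\qquad \|x^{(k)}-x^*\|\le\frac{\mu}{16}\,2^{-2^k}.$$

*Proof.* Let $N_k$ be the Newton direction at $x^{(k)}$. We show by induction that

$$\gamma(x^{(k)})\ge\mu/2,\qquad \|N_k\|\le t\,2^{1-2^k}. \tag{3.4}$$

This holds for $k=0$. If it holds up to $k$, then (2.2) gives $\|x^{(k+1)}-x^{(0)}\|\le2t$. By Lemma 2.1(iii), $\gamma(x^{(k+1)})\ge\mu-18t\ge\mu/2$. By Lemma 2.1(ii) and $8t/\mu\le1/2$,

$$\|N_{k+1}\|\le\frac2\mu\|\delta x^{(k+1)}\|\le\frac8\mu\|N_k\|^2\le t\,2^{1-2^{k+1}}.$$

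This proves (3.4). Summing the steps gives convergence and the error bound. Since $\|\delta x^{(k)}\|\le2\|N_k\|$, the limit solves (1.1). Finally, Lemma 2.1(i) gives

$$r(x^{(k+1)})-r(x^{(k)})\ge(\mu/2-4t)\|N_k\|^2\ge0.\qquad∎$$

### 3.3. Global convergence

The probabilistic part of the proof uses only that the objective is linear in the data, and we state it in that generality.

Let $W$ be a Euclidean space, and let $\mathcal E$ be a subspace of dimension $q$ with orthogonal projector $Q$. Let $X$ be a compact metric space, let $\Psi:X\to W$ be continuous, and put

$$f(w,x)=\langle w,\Psi(x)\rangle.$$

A *candidate rule* is a Borel map assigning to each $(w,x)$ a finite list $\mathcal C(w,x)$ of points of $X$ whose first entry is $x$. For $\Delta>0$, define the *defect*

$$D(w,x)=\max_{y\in\mathcal C(w,x)}\Big\{f(w,y)-f(w,x)+\Delta\|Q(\Psi(y)-\Psi(x))\|\Big\}\ge0. \tag{3.5}$$

A small defect means that no candidate is much better than $x$, and that candidates far from $x$ are strictly worse.

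Given an input $w$, numbers $0<\Delta\le s$, and a positive integer $J$, draw $K$ and $(E_j)$ as in Algorithm 2, independently of each other and of $w$. Put $w_j=w+E_j-E_K$. Starting from a fixed $z^{(0)}\in X$, let

$$z^{(j+1)}=\text{the first maximizer of }f(w_{j+1},\cdot)\text{ in }\mathcal C(w_j,z^{(j)}). \tag{3.6}$$

**Theorem 3.2.** *Let $w$ be $\phi$-smooth along $\mathcal E$. Suppose that $\mathbb E\max_x f(G,x)\le\omega$ for a standard Gaussian element $G$ of $\mathcal E$. Then, for every candidate rule and all $R,\tau>0$,*

$$\Pr\big(D(w,z^{(K)})\ge\tau\big)\le\Pr\Big(\max_x|f(w,x)|>R\Big)+\phi s\sqrt q+\frac7\tau\Big(\frac{2R+s\omega}{J}+\frac{\Delta^2\omega}{s}\Big). \tag{3.7}$$

*Proof.* We first analyze a path with a fixed center, and then pass to a path with a prescribed end.

*Step 1: a fixed center.* Fix $c\in W$ with $\max_x|f(c,x)|\le R$. Run (3.6) for $J$ steps with $w_j=c+E_j$. Write $D_j=D(w_j,z^{(j)})$ and $h(E)=\max_xf(E,x)$. Then $0\le\mathbb E\,h(E_j)\le s\omega$.

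Let $y$ be the first candidate that attains $D_j$. Write $D_j=a+b$, where

$$a=f(w_j,y)-f(w_j,z^{(j)}),\qquad b=\Delta\|Q(\Psi(y)-\Psi(z^{(j)}))\|.$$

Since $w_{j+1}=w_j-(1-\theta)E_j+\Delta G_{j+1}$, every $x\in X$ satisfies

$$f(w_{j+1},x)\ge f(w_j,x)-(1-\theta)h(E_j)+\Delta f(G_{j+1},x).$$

Both $z^{(j)}$ and $y$ compete in (3.6). Therefore, with $(\cdot)_+$ denoting the positive part,

$$\begin{aligned}f(w_{j+1},z^{(j+1)})\ge{}&f(w_j,z^{(j)})-(1-\theta)h(E_j)+\Delta f(G_{j+1},z^{(j)})\\&+\big(a+\Delta\langle G_{j+1},\Psi(y)-\Psi(z^{(j)})\rangle\big)_+.\end{aligned} \tag{3.8}$$

The points $z^{(j)}$ and $y$ are determined by $G_0,\dots,G_j$. Conditionally on these variables, $f(G_{j+1},z^{(j)})$ has mean zero. The last term of (3.8) has the law of $(a+b\xi)_+$, with $\xi$ standard normal. Since $b\ge0$ and $a+b\ge0$, its conditional mean is at least

$$\Pr(\xi\ge1)(a+b)\ge D_j/7.$$

Also $1-\theta\le1-\theta^2=\Delta^2/s^2$. With $V_j=\mathbb Ef(w_j,z^{(j)})$, we conclude that

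$$V_{j+1}-V_j\ge\tfrac17\,\mathbb ED_j-\frac{\Delta^2\omega}{s}.$$

Now $V_0=f(c,z^{(0)})\ge-R$ and $V_J\le R+s\omega$. Summing over $j$ gives

$$\mathbb ED_K=\frac1J\sum_{j=0}^{J-1}\mathbb ED_j\le7\Big(\frac{2R+s\omega}{J}+\frac{\Delta^2\omega}{s}\Big). \tag{3.9}$$

*Step 2: a prescribed end.* Let $\zeta=(K,E_0,\dots,E_J)$. Let $\mathcal B_\zeta$ be the Borel set of all centers $c\in W$ for which the run with $w_j=c+E_j$ has $D_K\ge\tau$.

The run on the input $w$ is the run with center $w-E_K$. The event in (3.7) is therefore $\{w-E_K\in\mathcal B_\zeta\}$. Given $\zeta$, the set $\mathcal B_\zeta$ and the shift $E_K\in\mathcal E$ are fixed, while $w$ retains its law. Definition 2.3 gives

$$\Pr(w-E_K\in\mathcal B_\zeta\mid\zeta)\le\Pr(w\in\mathcal B_\zeta\mid\zeta)+\phi\|E_K\|.$$

Take expectations and use $\mathbb E\|E_K\|\le s\sqrt q$. It remains to bound $\Pr(w\in\mathcal B_\zeta)$, and for this we condition on $w$. Whenever $\max_x|f(w,x)|\le R$, Step 1 applies with $c=w$. Markov's inequality and (3.9) then bound the conditional probability by the last term of (3.7). ∎

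Algorithm 2 is the case $X=\mathcal M$, $\Psi(x)=xx^\top$, and $\mathcal C(B,x)=(x,Y(B,x))$. For this rule a small defect forces certification.

**Lemma 3.3.** *Let $\sqrt m\,\|A\|_2\le1$. If $x$ is not certified for $A$, then $D(A,x)\ge\mu t^2$.*

*Proof.* As $x$ is not certified, the step $v$ of Algorithm 1 has length exactly $t$. If $v=\alpha N$ with $0<\alpha<1$, then

$$2\,\delta x^\top v+v^\top H_xv=(2\alpha-\alpha^2)\,N^\top(-H_x)N\ge0.$$

If $v=tu$, the left side is at least $-\mu t^2$. In both cases Lemma 2.1(i) shows that $y=\Pi_x(v)$ satisfies

$$r(y)-r(x)\ge-\mu t^2-4t^3\ge-2\mu t^2.$$

By Lemma 2.2 and (2.2),

$$\Delta\|Q(yy^\top-xx^\top)\|_F\ge4\mu t\,(t-t^2/2)\ge3\mu t^2.$$

Adding the two inequalities proves the claim. ∎

We can now prove the main result.

**Theorem 3.4.** *Consider any partition and any covering pattern, and let $0<\eta<1$. Let the random symmetric matrix $A$ be $\phi$-smooth along $\mathcal E$, with $\Pr(\|A\|_2>L)\le\eta/4$. Put $\kappa=\max\{1,\phi L\}$.*

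(i) *Algorithm 2 uses $O(\kappa^3m^5n^{15/2}\eta^{-7})$ operations. It returns a point with probability at least $1-\eta$, taken over $A$ and its own random choices.*

(ii) *Whenever it returns $x^{(0)}$, the Newton iteration (2.1) for $A$ converges from $x^{(0)}$ to a real solution $x^*$ of (1.1), and $\|x^{(k)}-x^*\|\le2^{-2^k}$ for all $k\ge0$.*

(iii) *This solution is a nondegenerate local maximizer of (1.2), with*

$$v^\top(A-\Lambda(x^*))v\le-\frac{\eta^2L}{2^{14}\kappa\,m\,n^{3/2}}\,\|v\|^2\qquad\text{for all }v\in T_{x^*}\mathcal M.$$

*Proof.* From (3.1) and (3.2),

$$\mu=\frac{\eta^2}{2^{13}\kappa(mn)^{3/2}},\qquad J=O(\kappa^3m^5n^{9/2}\eta^{-7}).$$

Each node of the path costs $O(n^3)$ operations, which gives the count in (i). Statements (ii) and (iii) follow from Theorem 3.1 for $\hat A$, after the Hessian is multiplied by $L\sqrt m$.

To bound the probability of failure, apply Theorem 3.2 with

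$$w=\frac{A}{L\sqrt m},\qquad R=\sqrt m,\qquad \tau=\mu t^2=\frac{\Delta^2}{16\mu}.$$

The value $\omega=2m\sqrt n$ is admissible by (2.6), since $\|x\|^2=m$ on $\mathcal M$.

The first term of (3.7) is at most $\Pr(\|A\|_2>L)\le\eta/4$. The input $w$ is $\kappa\sqrt m$-smooth and $q\le n^2$, so the second term is at most $\kappa\sqrt m\,sn=\eta/4$. For the third term, $s\omega\le\sqrt m$ gives

$$\frac{2R+s\omega}{J}\le\frac{3\sqrt m}{J}\le\frac{\eta\mu^3}{2^{18}}=\frac{\Delta^2\omega}{s}.$$

That term is thus at most

$$\frac{14\Delta^2\omega}{s\tau}=\frac{224\mu\omega}{s}=\frac{224}{1024}\,\eta<\frac\eta4.$$

Allowing another $\eta/4$ for step 1, we find that with probability at least $1-\eta$ both $\|A\|_2\le L$ and $D(\hat A,z^{(K)})<\mu t^2$. By Lemma 3.3, $z^{(K)}$ is then certified. ∎

A Newton step costs $O(n^3)$ operations, so (1.3) follows.

### 3.4. Further discussion

Since success is verified in step 4, the parameters need not be known in advance.

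**Corollary 3.5.** *Let $A$ be $\phi$-smooth along a covering pattern, with $\mathbb E\|A\|_2<\infty$. There is a randomized algorithm, given only $A$, the partition, and the pattern, that stops almost surely. Its output always has property* (ii) *of Theorem 3.4, with $x^*$ a nondegenerate local maximizer. For every $0<\eta<1$, with probability at least $1-\eta$ it uses*

$$O\big(m^5n^{15/2}\max\{\phi,\ \mathbb E\|A\|_2,\ 1/\eta\}^{16}\big)$$

*operations.*

*Proof.* For $\ell=1,2,\dots$, run Algorithm 2 with the parameters $(\phi,L,\eta)$ set to $(2^\ell,4^{\ell+1},2^{-\ell})$, until it returns a point. Round $\ell$ costs $O(m^5n^{15/2}2^{16\ell})$ operations.

If $2^\ell\ge\max\{\phi,\mathbb E\|A\|_2\}$, Markov's inequality shows that the hypotheses of Theorem 3.4 hold for this round. Imagine that all rounds are executed, whatever the outcome of earlier ones. The algorithm continues beyond round $\ell$ only if that round fails, which has probability at most $2^{-\ell}$. Summing the costs proves the claim. ∎

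A polynomial tail bound of this kind is the notion of polynomial smoothed complexity used in [4]. It does not bound the expected running time.

The method can also retain the solution quality of any other method. Let $\mathcal H$ be a deterministic Borel routine that maps symmetric matrices to points of $\mathcal M$, for example a fixed number of Gauss–Seidel sweeps from several starts. Append $\mathcal H(B)$ to the list $\mathcal C(B,x)$. Theorem 3.2 and Lemma 3.3 still apply, at the price of one call to $\mathcal H$ per node. By (3.5) and the monotonicity in Theorem 3.1, with probability at least $1-\eta$ a solution is found that also satisfies

$$r(x^*)\ge r(\mathcal H(\hat A))-L\sqrt m\,\mu t^2.$$

## 4. Two classes of input matrices

### 4.1. Gaussian perturbations

**Corollary 4.1.** *Let $\bar A$ be any symmetric matrix with $\|\bar A\|_2\le1$. Let $A=\bar A+\sigma G$, where $\sigma>0$ and $G$ is a standard Gaussian element of the space $\mathcal E$ of a covering pattern. Then Theorem 3.4 applies with*

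$$\kappa=\sigma^{-1}+\sqrt{2n}+\sqrt{2\log(8/\eta)}.$$

*Proof.* The total variation distance between $\sigma G$ and $\sigma G+E$ is at most $\|E\|_F/(\sigma\sqrt{2\pi})$, so we may take $\phi=1/\sigma$. By (2.6) and Gaussian concentration,

$$\Pr(\|G\|_2>\sqrt{2n}+u)\le2e^{-u^2/2}.$$

Thus $L=\sigma\kappa$ is admissible. ∎

The algorithm does not need to know $\bar A$. The case $\bar A=0$, $\sigma=1$ is the average case.

### 4.2. Sample correlation matrices

In canonical correlation analysis no artificial perturbation is needed, because sampling supplies the randomness. For a positive definite matrix $S$, write

$$\operatorname{cor}(S)=S_0^{-1/2}SS_0^{-1/2},\qquad S_0=\operatorname{diag}\{S_{11},\dots,S_{mm}\}.$$

**Theorem 4.2.** *Let $m\ge2$ and $p\ge n+2$. Let $\xi_1,\dots,\xi_p$ be independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. Put $S=\sum_k\xi_k\xi_k^\top$ and $A=\operatorname{cor}(S)$. Then $\|A\|_2\le m$, and $A$ is $\phi$-smooth along the off-diagonal blocks with*

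$$\phi=\frac p2\operatorname{tr}\big(\operatorname{cor}(\Sigma)^{-1}\big).$$

*Hence Theorem 3.4 applies, at a cost polynomial in $n$, $p$, $\|\operatorname{cor}(\Sigma)^{-1}\|_2$, and $1/\eta$.*

*Proof.* The Cauchy–Schwarz inequality gives $S\preceq mS_0$, which proves the norm bound. Put $\nu=p-n-1\ge1$. We first show that

$$\nu\,\mathbb E\operatorname{tr}A^{-1}\le p\operatorname{tr}\big(\operatorname{cor}(\Sigma)^{-1}\big). \tag{4.1}$$

Fix $i$, and let $U=((S^{-1})_{ii})^{-1}$ and $\Gamma=((\Sigma^{-1})_{ii})^{-1}$. We use three standard facts about partitioned Wishart matrices [20, section 3.2]:

- $U$ is Wishart with scale $\Gamma$ and $p-n+n_i$ degrees of freedom;
- $U$ is independent of $S_{ii}-U$;
- $\mathbb EU^{-1}=\Gamma^{-1}/\nu$.

They give

$$\mathbb E\operatorname{tr}(S_{ii}U^{-1})=n_i+\frac{p\operatorname{tr}(\Sigma_{ii}\Gamma^{-1})-(p-n+n_i)n_i}{\nu}\le\frac p\nu\operatorname{tr}(\Sigma_{ii}\Gamma^{-1}).$$

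Since $\operatorname{tr}A^{-1}=\sum_i\operatorname{tr}(S_{ii}(S^{-1})_{ii})$, summing over $i$ proves (4.1).

The density of $S$ is proportional to $(\det S)^{\nu/2}\exp(-\tfrac12\operatorname{tr}\Sigma^{-1}S)$. Conditionally on $S_0$, the matrix $A$ therefore has a density $\pi$ on $I+\mathcal E$ of the form

$$\pi(A)\propto(\det A)^{\nu/2}e^{-\operatorname{tr}(CA)}\,\mathbf 1_{\{A\succ0\}},$$

where $C$ depends only on $S_0$ and $\Sigma$.

Fix a nonzero $E\in\mathcal E$. On each line parallel to $E$, the function $\pi$ is continuous, unimodal, compactly supported, and smooth where it is positive. It is thus absolutely continuous on the line, and its derivative has integral zero. It follows that

$$\partial_E\log\pi=Z-\mathbb E[Z\mid S_0],\qquad Z=\frac\nu2\operatorname{tr}(A^{-1}E),$$

where $Z$ is integrable by (4.1). The conditional total variation distance between $A$ and $A+E$ is at most

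$$\tfrac12\int|\partial_E\pi|\le\mathbb E\big[\,|Z|\mid S_0\big].$$

Average over $S_0$, and use $|Z|\le\frac\nu2\|E\|_F\operatorname{tr}A^{-1}$ together with (4.1). ∎

## 5. Two related problems

Theorem 3.2 does not depend on the objective being quadratic, or on the feasible set being a manifold. We record one consequence in each direction.

### 5.1. Real eigenvectors of symmetric tensors

**Theorem 5.1.** *Fix $d\ge3$ and let $0<\eta<1$. Let $T$ be a random symmetric tensor of order $d$ on $\mathbb R^n$ that is $\phi$-smooth along all symmetric tensors, with $\Pr(\|T\|_F>L)\le\eta/4$. In a number of operations polynomial in $n$, $\kappa=\max\{1,\phi L\}$, and $1/\eta$, one can find with probability at least $1-\eta$ a unit vector with the following property: the Riemannian Newton iterates from it satisfy $\|x^{(k)}-x^*\|\le2^{-2^k}$, where $x^*$ is a nondegenerate local maximizer of $\langle T,x^{\otimes d}\rangle$ on the sphere.*

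*Proof.* Take $m=1$, $\Psi(x)=x^{\otimes d}$, and $w=T/(d^3L)$. Put $F=\tfrac12f(w,\cdot)$. If $\|T\|_F\le L$, the first three derivatives of $F$ have norm at most $1$ on the unit ball.

In sections 2 and 3, replace $r$ by $2F$, the vector $Ax$ by $\nabla F(x)$, and the matrix $A$ in $H_x$ by $\nabla^2F(x)$. The bounds (2.3) are unchanged. The identities (2.4) and (2.5) acquire Taylor remainders of size at most $\|v\|^3/3$ and $\|v\|^2/2$. The Lipschitz constant $8$ becomes $9$. Thus Lemma 2.1 holds as stated. Lemma 2.2 holds because $2(1-c^d)\ge2(1-c)$ for $0\le c\le1$. Theorem 3.1 and Lemma 3.3 follow as before.

Now take $R=1$, $\omega=\sqrt q$, and $s=\eta/(4\kappa d^3\sqrt q)$, where $q\le n^d$ is the dimension of the space of symmetric tensors. Define the remaining parameters by (3.2). The three terms of (3.7) are again at most $\eta/4$ each, and the proof of Theorem 3.4 applies. ∎

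In particular, this computes a real eigenvector of a Gaussian symmetric tensor. The guaranteed Hessian gap is inverse polynomial in $n$. This is consistent with the evidence in [17] that spin glass optima with a dimension-independent gap are hard to find.

### 5.2. Discrete local search

When all $n_i=1$, every sign vector solves (1.1), and the meaningful local problem is to find a cut that cannot be improved by moving one vertex. More generally, let $X\subseteq\{0,1\}^q$, suppose that one element of $X$ is known, and let each $x\in X$ have a list of neighbors different from $x$.

**Theorem 5.2.** *Let the coordinates of $w\in[-1,1]^q$ be independent, with unimodal densities bounded by $\phi$, and let $0<\eta<1$. With $O(\phi q^3\eta^{-3})$ scans of a neighbor list, the process (3.6) finds with probability at least $1-\eta$ a point $x$ such that $w^\top y<w^\top x$ for all its neighbors $y$.*

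*Proof.* A unimodal density bounded by $\phi$ has total variation at most $2\phi$. Shifting the coordinates one at a time shows that $w$ is $\phi\sqrt q$-smooth along $\mathbb R^q$.

Take $\Psi(x)=x$, and let $\mathcal C(w,x)$ consist of $x$ and its neighbors. Distinct points of $X$ are at distance at least $1$, so $D(w,x)<\Delta$ implies the required property. Apply Theorem 3.2 with $R=\omega=q$, $\tau=\Delta$, and

$$s=\frac{\eta}{3\phi q},\qquad \Delta=\frac{\eta s}{21q},\qquad J=\Big\lceil\frac{63q}{\eta\Delta}\Big\rceil.$$

Here $s\le1$, because $\phi\ge1/2$. The right side of (3.7) is at most $\phi qs+21q/(J\Delta)+7\Delta q/s\le\eta$. ∎

Taking for $X$ the edge-incidence vectors of cuts gives a locally maximal cut in any graph with $q$ edges. For ordinary local search, smoothed bounds that are polynomial for complete graphs and quasi-polynomial for general graphs were proved in [2] and [9, 13], respectively. Theorem 5.2 is polynomial for every graph. It concerns a different algorithm, however, and it assumes unimodality.

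## 6. Concluding remarks

For a smooth random input, the region of quadratic convergence of the Riemannian Newton method can be reached and certified with high probability at polynomial cost, whatever the number of blocks. The nonsingularity assumed in the local theory of [23] becomes a conclusion for the computed solution, with an explicit bound.

The exponents have not been optimized. The parameters (3.1)–(3.2) are chosen for the proof, and we have made no numerical tests. Three questions remain open: whether the expected running time can be made polynomial, how the method behaves in finite precision, and whether an ordinary trust-region method enjoys a similar bound without the random path.
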